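# Sharp Rank Thresholds for Semidefinite Liftings of Boolean Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the rank of a feasible matrix in the Lasserre hierarchy must be to guarantee a Boolean solution. For equations of degree at most $k\le 2t$ in $\pm1$ variables, a solution can be extracted from every feasible level-$t$ matrix whose rank is less than
$$\rho(t,k)=\sum_{i=t-k+1}^{t}\binom{2t-k+1}{i}.$$
For fixed $k$ this number has order $4^t/\sqrt t$. For every $k\le t$ it is attained by a polynomial equation with no solution. The guarantee applies to $k$-SAT, although we do not prove that it is sharp for clauses. We also prove that every level-$t$ matrix of rank at most $2^{t+1}-3$ is a convex combination of rank-one level-$t$ matrices, and that any $2^{t+1}-2$ of these span a face. Both numbers are optimal when there are more than $t$ variables. In contrast, the rank-three guarantee published for Anjos's partial lifting of SAT is false, and the correct value is two.

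Keywords: *satisfiability, semidefinite programming, Lasserre hierarchy, matrix rank, maximum cut*

## 1. Introduction

The subject of this paper is the recovery of Boolean solutions from semidefinite programming (SDP) relaxations. Such a relaxation arises when a discrete problem is written in terms of a positive semidefinite matrix of rank one, and the rank condition is dropped. If the relaxation is infeasible, the problem has no solution. If it is feasible, we obtain a matrix of some rank, and we would like to know which ranks still guarantee a solution.

For the satisfiability (SAT) problem, SDP relaxations were introduced by de Klerk, van Maaren and Warners [9]. Anjos [2, 3] strengthened them by *partial liftings*, which retain selected rows and constraints of the hierarchy of Lasserre [17]. The main theorem stated for the relaxation of [2] is that a feasible matrix of rank at most three yields a satisfying assignment [3, Theorem 1].

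A parallel line of work concerns the maximum-cut problem. Anjos and Wolkowicz [4] proved that a matrix of rank two in their second lifting is a convex combination of cut matrices. With the levels numbered as in this paper, Laurent [18] reached the same conclusion at level $t$ for rank at most $t$. She also proved that any $2^t$ cut matrices span a face at the first two levels and at the last level.

Other criteria come from the moment problem. The flat extension theorem of Curto and Fialkow [8] applies when the last two nested blocks of the matrix have equal rank. For Boolean variables, counting the divisors of a basis monomial shows that this happens whenever the rank is below $2^t$. For forms in unrestricted real variables, Blekherman [6] found the sharp guarantee, which is five for $t=2$ and $3t-3$ for $t\ge3$. Over finite fields, Guruswami, Ren and Tang [14] recently used rank guarantees for moment matrices to prove hardness results for rank minimization.

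We make three contributions.

First, we find the exact threshold for the existence of a solution. For $1\le k\le t$, the least rank of a feasible level-$t$ matrix, over all unsolvable Boolean systems of degree at most $k$, is $\rho(t,k)$ (Theorems 2 and 4). For linear or quadratic equations this is $\binom{2t}{t}$, roughly the square of the bound given by flat extension. Below the threshold, a solution can be computed even if the matrix is not a convex combination of solutions. For SAT we also prove an eigenvalue version whose bounds do not depend on the size of the formula (Theorem 3).

Second, we find the exact threshold for decomposition. Rank at most $2^{t+1}-3$ forces a convex combination of assignments, and any $2^{t+1}-2$ assignments span a face. Neither number can be increased when there are more than $t$ variables (Theorems 5 and 6). This gives the sharp form of both results of Laurent.

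Third, we show that the rank-three theorem for the partial lifting is incorrect, and that the extended relaxation of [3] does not restore it (Theorem 1).

Both main arguments have algebraic ancestors. The lower bound is the one predicted by the conjectures of Eisenbud, Green and Harris [10]. Its inductive step is of the kind used by Abedelfatah [1], who proved their Hilbert function conjecture for regular sequences of products of linear forms. Our extremal instances generalize the knapsack example of Grigoriev [12], which is the case $k=1$, and the Cayley–Bacharach functionals with one negative weight used in [5]. We prove their positivity by an inertia count, in the manner of [7, 15].

Section 2 examines the earlier guarantee for partial liftings, and Section 3 proves the new guarantee. Section 4 defines the extremal instances. Section 5 establishes the exact thresholds, and Section 6 describes what remains open.

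We write TRUE as $1$ and FALSE as $-1$. For $T\subseteq\{1,\dots,n\}$ let $x^T=\prod_{i\in T}x_i$. Let $P_d$ be the space of real functions on $\{\pm1\}^n$ spanned by the $x^T$ with $|T|\le d$, so that $P_d=\{0\}$ for $d<0$. A *system of degree at most $k$* is a finite set $\mathcal G\subseteq P_k$, and a *solution* is a common zero in $\{\pm1\}^n$. A clause $C$ whose literals have signs $s_i$ is represented by
$$g_C=\prod_{i\in S}\frac{1-s_ix_i}{2},$$
where $S$, the *scope* of $C$, is its set of variables. Thus $g_C$ equals $1$ where $C$ is falsified and $0$ elsewhere.

## 2. Previous Rank Guarantees for SAT Relaxations

The relaxation of [2], numbered (3) in [3], has a matrix variable indexed by the subsets of the clause scopes. It can be written as

$$
\begin{array}{ll}
\text{find} & Y\succeq0 \text{ with unit diagonal}\\
\text{s.t.} & Y_{S,T}=Y_{\emptyset,S\Delta T}\quad\text{whenever } S\cup T \text{ lies in a scope},\\
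& \sum_T \hat g_C(T)\,Y_{\emptyset,T}=0\quad\text{for every clause } C,
\end{array}\tag{1}
$$

where $\hat g_C(T)$ is the coefficient of $x^T$ in $g_C$, and $\Delta$ denotes symmetric difference.

The extended relaxation of [3] places the distinct scopes at the leaves of a binary tree, determined by a choice of permutations. Each inner node contributes a row indexed by the symmetric difference of its children. The equations $Y_{S,T}=Y_{\emptyset,S\Delta T}$ are then imposed among each node and its two children.

We use the theorem of Kochen and Specker [16]: *there is a finite set of lines through the origin of $\mathbb R^3$ that cannot be labelled TRUE and FALSE so that every triple of mutually orthogonal lines in the set contains exactly one TRUE line.*

**Theorem 1.** *A feasible matrix of (1) of rank at most two yields a satisfying assignment. However:*

- *there is an unsatisfiable 3-CNF formula for which (1) has a feasible matrix of rank three;*
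- *there is an unsatisfiable 4-CNF formula for which the extended relaxation has a feasible matrix of rank three, for every choice of permutations.*

**Proof:** Suppose that $Y$ is the Gram matrix of vectors $v_T\in\mathbb R^2$. Choose $r$ such that $\langle r,v_\emptyset\rangle>0$ and all $\langle r,v_{\{i\}}\rangle$ are nonzero. Set $x_i=\operatorname{sign}\langle r,v_{\{i\}}\rangle$.

For a clause with scope $S$ and for $\alpha\in\{\pm1\}^S$, put
$$u_\alpha=2^{-|S|}\sum_{T\subseteq S}\alpha^Tv_T,\qquad\text{so that}\qquad v_T=\sum_\alpha\alpha^Tu_\alpha .$$
By (1), the $u_\alpha$ are pairwise orthogonal, and $u_\alpha=0$ for the falsifying assignment. At most two of them are nonzero. If only $u_\alpha$ is nonzero, then $x$ agrees with $\alpha$ on $S$. If $u_\alpha$ and $u_\beta$ are nonzero, then $u_\alpha-u_\beta=\pm v_{\{i\}}$ for some $i$, so we may assume $\langle r,u_\alpha\rangle>\langle r,u_\beta\rangle$. These two numbers have a positive sum. Hence $\langle r,u_\alpha\rangle>|\langle r,u_\beta\rangle|$, and again $x$ agrees with $\alpha$ on $S$. In both cases the clause is satisfied.

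For the first counterexample, take one variable for each Kochen–Specker line. For each orthogonal triple, take the five clauses of length three that exclude the assignments not having exactly one TRUE value. This formula is unsatisfiable.

Let $X_i$ be the symmetric orthogonal matrix that acts as $1$ on line $i$ and as $-1$ on its orthogonal complement. The three matrices of a triple are diagonal in the basis given by that triple, and the three diagonal positions list the three permitted assignments. Hence these matrices commute, and $g_C(X)=0$ for each clause $C$ of the triple.

Fix a unit vector $\psi$, and let $Y$ be the Gram matrix of the unit vectors
$$v_T=\Big(\prod_{i\in T}X_i\Big)\psi\in\mathbb R^3 .$$
Within a scope we have $\langle v_S,v_T\rangle=\langle\psi,v_{S\Delta T}\rangle$. The clause constraint reads $\langle\psi,g_C(X)\psi\rangle=0$. Thus $Y$ is feasible, and by the first part its rank is exactly three.

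For the second counterexample, add a private variable $e$ to each triple, with $X_e=I$. Use the thirteen clauses of length four which say that $e$ is TRUE and exactly one line of the triple is TRUE. The same construction satisfies (1), and $v_S=\psi$ for every scope $S$. A symmetric difference of two or more distinct scopes contains at least two private variables, so it is not an index of (1). Assign $\psi$ to every such set. Each additional constraint then reads $1=1$. ■

The matrices $X_i$ commute only within a scope. The argument of the next section depends on having consistent products of variables from different clauses.

## 3. The New Rank Guarantee

Let $\mathcal G$ have degree at most $k$, where $1\le k\le2t$. The *level-$t$ lifting* is

$$
\begin{array}{ll}
\text{find} & \text{a linear functional } L \text{ on } P_{2t} \text{ with } L(1)=1\\
\text{s.t.} & L(gq)=0\quad\text{for all } g\in\mathcal G,\ q\in P_{2t-k},\\
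& Y:=\big(L(x^Sx^T)\big)_{|S|,|T|\le t}\succeq0 .
\end{array}\tag{2}
$$

The matrix $Y$ determines $L$. For $0\le j\le t$, let $Y_j$ be its principal submatrix indexed by the sets of size at most $j$.

Conditioning on a variable while preserving positivity uses two of the $2t$ available degrees. We give up positivity, so that each conditioning uses only one.

Call a *nonzero* linear functional $L$ on $P_s$ a *design of degree $s$* if $L(gq)=0$ for all $g\in\mathcal G$ and $q\in P_{s-k}$. We allow $L(1)=0$. For any functional $L$ on $P_s$, let $h_j(L)$ be the rank of the bilinear form
$$P_j\times P_{s-j}\to\mathbb R,\qquad (p,q)\mapsto L(pq).$$
This rank is zero unless $0\le j\le s$. For $s\ge1$, define functionals on $P_{s-1}$ by
$$L_i^{\pm}(p)=L(e_i^\pm p),\qquad e_i^\pm=\frac{1\pm x_i}{2}.$$
If $L$ is a design, then each $L_i^\pm$ is either zero or a design of degree $s-1$.

We need three lemmas.

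**Lemma 1.** *Let $L$ be a functional on $P_{2t}$ with $Y\succeq0$, and let $0\le j\le t$. If $p\in P_j$ and $L(p^2)=0$, then $L(pq)=0$ for all $q\in P_{2t-j}$. Consequently $\operatorname{rank}Y_j=h_j(L)$.*

**Proof:** A monomial in $P_{2t-j}$ can be written as $x^Ux^V$ with $|U|\le t-j$ and $|V|\le t$. The Cauchy–Schwarz inequality gives
$$L(px^U\cdot x^V)^2\le L(p^2)\,L(1)=0 .$$
Hence the left kernel of the form defining $h_j(L)$ is the kernel of $Y_j$. ■

**Lemma 2.** *For every functional $L$ on $P_s$ with $s\ge1$, and all $i$ and $j$,*
$$h_j(L)\ge h_{j-1}(L_i^+)+h_j(L_i^-).$$

**Proof:** In the form defining $h_j(L)$, take the rows $e_i^+p$ and $p'$, where $p$ and $p'$ range over the monomials of $P_{j-1}$ and $P_j$. Take the columns $q$ and $e_i^-q'$, where $q$ and $q'$ range over the monomials of $P_{s-j}$ and $P_{s-j-1}$. Since $e_i^+e_i^-=0$, the resulting matrix is
$$\begin{pmatrix}L_i^+(pq)&0\\ L(p'q)&L_i^-(p'q')\end{pmatrix}.\tag{3}$$
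Its rank is at most $h_j(L)$, and at least the sum of the ranks of its diagonal blocks. ■

**Lemma 3.** *Let $L$ be a design of degree $s\ge k$. Suppose that for every $i$, one of $L_i^+$ and $L_i^-$ is zero. Then $L(1)\ne0$, and $a_i=L(x_i)/L(1)$ defines a solution.*

**Proof:** There are signs $a_i$ such that $L(x_ip)=a_iL(p)$ for all $p\in P_{s-1}$. Removing the variables of a monomial one at a time gives $L(p)=p(a)L(1)$ for all $p\in P_s$. Since $L\neq0$, we have $L(1)\ne0$. Since $s\ge k$, we also have $g(a)L(1)=L(g)=0$ for every $g\in\mathcal G$. ■

For $s\ge k-1$, define integers $c_j(s)$ by
$$\sum_jc_j(s)z^j=(1+z)^{s-k+1}(1+z+\dots+z^{k-1}).$$
For $s\ge k$ they satisfy
$$c_j(s)=c_{j-1}(s-1)+c_j(s-1).\tag{4}$$
We write
$$\rho_j(t,k)=c_j(2t)=\sum_{i=j-k+1}^{j}\binom{2t-k+1}{i},$$
so that $\rho(t,k)=\rho_t(t,k)$.

**Theorem 2.** *Let $1\le k\le2t$, and let $Y$ be feasible for (2). If $\operatorname{rank}Y_j<\rho_j(t,k)$ for some $j\le t$, and in particular if $\operatorname{rank}Y<\rho(t,k)$, then $\mathcal G$ has a solution. When $Y$ is rational, a solution can be computed from $Y$ in polynomial time.*

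**Proof:** By Lemma 1, it suffices to obtain a solution from any design $L$ of degree $s\ge k-1$ such that
$$h_j(L)<c_j(s)\quad\text{for some } j.\tag{5}$$
We use induction on $s$.

If $s=k-1$, then $c_j(s)=1$ for $0\le j\le s$, and $c_j(s)=0$ otherwise. Some monomial has a nonzero value under $L$, and for each $0\le j\le s$ it factors into monomials of $P_j$ and $P_{s-j}$. Thus (5) cannot hold.

Let $s\ge k$. If Lemma 3 applies, it gives a solution. Otherwise there is an $i$ for which both $L_i^+$ and $L_i^-$ are designs of degree $s-1$. By Lemma 2, (4) and (5),
$$h_{j-1}(L_i^+)<c_{j-1}(s-1)\qquad\text{or}\qquad h_j(L_i^-)<c_j(s-1).$$
The induction hypothesis applies to the corresponding design.

This procedure follows a single branch. Each step fixes a new variable and computes the ranks of two matrices whose size is polynomial in that of $Y$. ■

**Example 1.** *The first values of $\rho(t,k)$ are as follows.*

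| | $t=2$ | $t=3$ | $t=4$ | $t=5$ |
|---|---|---|---|---|
| $k=1,2$ | 6 | 20 | 70 | 252 |
| $k=3$ | 4 | 14 | 50 | 182 |
| $k=t$ | 6 | 14 | 30 | 62 |

*For 3-SAT, the rank-three guarantee that fails for (1) therefore holds for (2) at level two. At level three, rank thirteen suffices.*

An SDP solver gives approximate eigenvalues rather than an exact rank. For clauses, the same argument bounds the eigenvalues $\lambda_1(Y)\ge\lambda_2(Y)\ge\cdots$ away from zero.

**Theorem 3.** *Let $Y$ be feasible for the lifting (2) of an unsatisfiable CNF formula with clauses of length at most $k\le2t$. Put $\rho=\rho(t,k)$. Then*
$$\lambda_r(Y)\ge(16t)^{-2t\rho/(\rho-r+1)}\qquad\text{for }1\le r\le\rho .$$

**Proof:** Call a polynomial *short* if the absolute values of its coefficients sum to at most one. Monomials, the $e_i^\pm$ and the $g_C$ are short, and so are products of short polynomials. Let $\|L\|$ be the largest absolute value of $L$ on a monomial.

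We first show that a design $L$ of degree $s$, with $k\le s\le2t$, has an index $i$ such that
$$\|L_i^+\|,\ \|L_i^-\|\ \ge\ \|L\|/(8t).\tag{6}$$
Otherwise there are signs $a_i$ with $|L(x_ix^T)-a_iL(x^T)|<\|L\|/(4t)$ whenever $|T|<s$. Removing variables one at a time, we obtain
$$|L(p)-p(a)L(1)|<\|L\|/2\qquad\text{for every short }p\in P_s .$$
Taking for $p$ a monomial that attains $\|L\|$ gives $|L(1)|>\|L\|/2$. Taking $p=g_C$, where $C$ is falsified by $a$, gives $|L(1)|<\|L\|/2$. This contradiction proves (6).

Next, let $L$ be a design of degree $s$ with $k-1\le s\le2t$. We claim that for each $j$ there are $c_j(s)$ pairs of short polynomials $p_\alpha\in P_j$ and $q_\alpha\in P_{s-j}$ such that $B=(L(p_\alpha q_\beta))$ is lower triangular, with diagonal entries of absolute value at least $(8t)^{-s}\|L\|$. For $s=k-1$, factor a monomial that attains $\|L\|$. For larger $s$, choose $i$ as in (6), and combine the pairs for $(L_i^+,j-1)$ and $(L_i^-,j)$ as in (3).

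Apply the claim to the functional of $Y$, with $s=2t$ and $j=t$. Here $\|L\|=1$, so $|\det B|\ge(8t)^{-2t\rho}$. The entries of $B$ have absolute value at most one, so its singular values are at most $\rho$. Moreover $B=UYV^{\mathsf T}$, where $U$ and $V$ have $\rho$ rows of Euclidean norm at most one. The $r$th singular value of $B$ is therefore at most $\rho\lambda_r(Y)$. Hence
$$(8t)^{-2t\rho}\le\rho^{\rho}\,\lambda_r(Y)^{\rho-r+1},$$
and the result follows from $\rho\le4^t$. ■

## 4. Definition of the Extremal Instances

Fix $1\le k\le t$, and put
$$n=2t-k+1,\qquad d=t-k .$$
Let $w(x)=\sum_i(1-x_i)/2$ be the number of FALSE variables. Let $\chi=(-1)^w=x_1\cdots x_n$ be the parity function. The instance consists of the single equation $g=0$, where
$$g=\sigma\prod_{i=1}^{k}\Big(w-d-i-\tfrac12\Big)\tag{7}$$
and $\sigma\in\{\pm1\}$. The polynomial $g$ lies in $P_k$. It has no Boolean zero, because $w$ takes integer values.

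Give each assignment the weight
$$\omega(x)=\chi(x)/g(x),$$
and choose $\sigma$ so that $\omega>0$ when $w=d+1$. We record two properties of these weights.

First, $\chi$ is orthogonal to every monomial of degree less than $n$. Therefore
$$\sum_x\omega(x)g(x)q(x)=0\qquad\text{for all }q\in P_{2t-k}.\tag{8}$$

Second, we count the negative weights. On passing from $w$ to $w+1$, the function $\chi$ always changes sign, while $g$ changes sign exactly when $d+1\le w\le t$. Thus $\omega$ is positive for $d+1\le w\le t+1$, and its sign alternates outside this range. Since $n-(t+1)=d$, the negative weights occur exactly when
$$w\in\{d,d-2,\dots\}\qquad\text{or}\qquad n-w\in\{d-1,d-3,\dots\}.$$
It follows that
$$\#\{x:\omega(x)<0\}=\sum_{i=0}^{d}\binom ni=\dim P_d .\tag{9}$$

For example, when $t=k=2$ there are three variables. After normalization, an assignment with $w=0,1,2,3$ has weight $-1/64$, $5/64$, $15/64$, $5/64$, respectively.

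## 5. Proof of the Exact Thresholds

The equality in (9) is what makes the signed weights feasible.

**Lemma 4.** *A positive multiple of $L(p)=\sum_x\omega(x)p(x)$ is feasible for the level-$t$ lifting of the equation (7).*

**Proof:** The linear constraints are (8). To prove positivity, let $W=gP_d$. Then $W\subseteq P_t$, and $\dim W=\dim P_d$ because $g$ has no zero. Since $d+t=2t-k$, equation (8) gives
$$L(uq)=0\qquad\text{for all }u\in W,\ q\in P_t.\tag{10}$$

Suppose that $L(q^2)<0$ for some $q\in P_t$. By (10), $q\notin W$, and $L(f^2)\le0$ for every $f\in W\oplus\mathbb Rq$. By (9), the dimension of this space exceeds the number of negative weights. It therefore contains a nonzero function $f$ that vanishes at every assignment of negative weight. All other weights are positive, so $L(f^2)>0$. This is a contradiction, and hence $Y\succeq0$.

Finally, if $L(1)=0$, then Lemma 1 shows that $L$ vanishes on $P_{2t}$. This is impossible, because $2t\ge n$ and so $P_{2t}$ contains all functions. Thus $L(1)>0$, and we may normalize. ■

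We can now state the main result.

**Theorem 4.** *Let $1\le k\le t$. Over all systems of degree at most $k$ with no solution, in any number of variables, the least rank of a feasible matrix of (2) is exactly $\rho(t,k)$. For each $j\le t$, the least rank of $Y_j$ is exactly $\rho_j(t,k)$, and a single matrix attains all these minima.*

**Proof:** The lower bounds are Theorem 2. For the matrix of Lemma 4, equation (10) places $gP_{j-k}$ in the kernel of $Y_j$. Hence
$$\operatorname{rank}Y_j\le\dim P_j-\dim P_{j-k}=\rho_j(t,k).$$
■

We turn to convex combinations. Let $\mathcal F_t$ be the set of feasible matrices of (2) when $\mathcal G$ is empty. An assignment $a$ gives the vector $m(a)=(a^T)_{|T|\le t}$ and the matrix $Y(a)=m(a)m(a)^{\mathsf T}\in\mathcal F_t$. Under the substitution $x_i=u_0u_i$, the set $\mathcal F_t$ is the Lasserre relaxation of maximum cut on $n+1$ vertices, and the $Y(a)$ are its cut matrices.

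We use two standard facts, whose proofs we include.

**Lemma 5.** *Suppose that $Y\in\mathcal F_t$ and that $m(a)$ lies in the range of $Y$. Then either $Y=Y(a)$, or $Y=\lambda Y(a)+(1-\lambda)Y'$ with $0<\lambda<1$, $Y'\in\mathcal F_t$ and $\operatorname{rank}Y'=\operatorname{rank}Y-1$.*

**Proof:** Take the largest $\lambda$ for which $Y-\lambda Y(a)\succeq0$. The range condition implies that $\lambda>0$ and that the subtraction lowers the rank by one. The difference is the matrix of a functional on $P_{2t}$, and its diagonal entries all equal $1-\lambda$. It is zero if $\lambda=1$. Otherwise we divide it by $1-\lambda$. ■

**Lemma 6.** *The vectors $m(a)$ of fewer than $2^{t+1}$ distinct assignments are linearly independent.*

**Proof:** Suppose that $\sum_{a\in Z}\gamma_ap(a)=0$ for all $p\in P_t$, where $Z$ is nonempty and all $\gamma_a$ are nonzero. We show by induction that $|Z|\ge2^{t+1}$. Taking $p=1$ gives $|Z|\ge2$, which settles $t=0$. For $t\ge1$, choose a variable $x_i$ that is not constant on $Z$. Multiplying $p$ by $e_i^+$ and by $e_i^-$ gives a relation for $P_{t-1}$ on each of the two parts of $Z$. Each part therefore has at least $2^t$ elements. ■

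**Theorem 5.** *Let $t\ge1$. Every $Y\in\mathcal F_t$ of rank at most $2^{t+1}-3$ is a convex combination of matrices $Y(a)$. If $Y$ is also feasible for a system of degree at most $k\le t$, then every assignment occurring in the combination is a solution. For $n\ge t+1$, some matrix in $\mathcal F_t$ of rank $2^{t+1}-2$ is not such a combination.*

**Proof:** Regard a basis of the kernel of $Y$ as a system of degree at most $t$. The matrix $Y$ is feasible for this system, and
$$\operatorname{rank}Y<2^{t+1}-2=\rho(t,t).$$
Theorem 2 gives a solution $a$. The vector $m(a)$ is orthogonal to the kernel of $Y$, so it lies in the range of $Y$. Lemma 5 and induction on the rank give the convex combination.

If $Y$ is feasible for a system $\mathcal G$ with $k\le t$, then $L(g^2)=0$ for each $g\in\mathcal G$. Hence $g$ vanishes at every assignment of positive weight in the combination.

For the last statement, take the matrix of Lemma 4 with $k=t$. It has $t+1$ variables and rank $2^{t+1}-2$. It is not a convex combination of assignments, because $g$ has no zero. Any further variables can be fixed to $1$ without changing the rank. ■

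For fixed $k$ and large $t$, the threshold of Theorem 4 is roughly the square of that of Theorem 5. Solutions can thus be extracted well beyond the ranks at which decomposition is guaranteed.

**Theorem 6.** *Let $t\ge1$. For every set $Z$ of at most $2^{t+1}-2$ assignments, $\operatorname{conv}\{Y(a):a\in Z\}$ is a face of $\mathcal F_t$. For $n\ge t+1$, this fails for some set of $2^{t+1}-1$ assignments.*

**Proof:** Let $V$ be the span of the $m(a)$ with $a\in Z$. The matrices of $\mathcal F_t$ whose range lies in $V$ form a face, and this face contains the stated convex hull. Let $Y$ belong to it.

If $\operatorname{rank}Y\le2^{t+1}-3$, then Theorem 5 applies. Otherwise the range of $Y$ is all of $V$, and one application of Lemma 5 brings the rank down to $2^{t+1}-3$. In either case $Y$ is a convex combination of matrices $Y(b)$. Each $b$ of positive weight satisfies $m(b)\in V$. Since $|Z\cup\{b\}|<2^{t+1}$, Lemma 6 forces $b\in Z$. The face therefore equals the convex hull.

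Now let $Z$ consist of all vertices but one of a subcube of dimension $t+1$, and let $b$ be the omitted vertex. The parity function of the subcube is orthogonal to $P_t$, so $m(b)\in V$. The average of the $Y(a)$ over $Z$ has range $V$. By Lemma 5, every face containing this average contains $Y(b)$. But $Y(b)$ is not a convex combination of the $Y(a)$ with $a\in Z$, because $b$ is a vertex of the cube. ■

## 6. Concluding Remarks and Future Research

The extremal instances are polynomial equations, and we have not determined the exact threshold for CNF formulas. For 3-SAT, Theorem 2 gives a lower bound of order $4^t/\sqrt t$. Grigoriev's linear degree bound for Tseitin formulas [13] provides unsatisfiable formulas with $O(t)$ variables whose level-$t$ lifting is feasible, which gives an upper bound of $2^{O(t)}$. The correct base of the exponential remains to be found.

A second question concerns optimization. Consider the least rank of a matrix in $\mathcal F_t$ whose functional is negative on some quadratic function that is nonnegative on the cube. By Theorem 5, this rank is at least $2^{t+1}-2$. It is at most $\binom{2t}{t}$, because the functional of Lemma 4 with $k=1$ takes the value $-1/4$ on $(w-t)(w-t-1)$. The two bounds agree for $t\le2$. If the upper bound is always correct, it would give a rank analogue of the theorem of Fawzi, Saunderson and Parrilo [11] that level $\lceil N/2\rceil$ is exact for maximum cut on $N$ vertices.
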